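\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\err}{err}

\title{Non-negative factorization of similarities recovers\\ features in superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brains and neural networks are thought to hold more features than they have units, a coding scheme known as superposition. Similarities between their responses are then dominated by interference, and it has been unclear whether factorizing these similarities can reveal the features. Here we prove that it can, and determine when, for sparse non-negative features that are mixed at random. Suppose that $d$ units encode $r$ features, of which about $s$ are active per stimulus. Up to logarithmic factors, the optimal symmetric non-negative factorization of the Gram matrix recovers the features exactly when $d$ exceeds $\max(s,\sqrt r)$. It needs no sparsity penalty and tolerates a constant-factor overestimate of $r$. For sparse codes beyond this quadratic capacity, every fitted dimension is nearly orthogonal to every feature. Subtracting a small constant from all similarities removes the barrier and lowers the threshold to $d\approx s$, below which no method can succeed. Factorization can therefore expose identical dimensions in two systems whose similarity matrices are asymptotically uncorrelated.
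\end{abstract}

\section{Introduction}

Researchers who study representations usually want to know which properties of a stimulus a system encodes. What they most often analyze is a matrix of similarities between its responses \citep{Kriegeskorte2008,Kornblith2019}. \citet{Mahner2026} proposed Similarity-Based Representation Factorization (SRF) to pass from the similarities to the properties. SRF approximates a similarity matrix by $VV^\top$ with $V\ge0$ and reads the columns of $V$ as dimensions. Its authors present it as a similarity-based counterpart of the sparse autoencoders used to interpret neural networks \citep{Bricken2023}. Their simulations support this reading when the similarities equal $WW^\top$ plus noise, where $W$ holds the true features.

Sparse autoencoders, however, address a different situation. Under superposition, $r$ sparse features are mixed into $d\ll r$ units \citep{Elhage2022}. The Gram matrix of the responses then has rank at most $d$ and is far from $WW^\top$. Existing guarantees for non-negative factorizations of this kind do not reach this case. They assume an exact factorization \citep{Huang2014}, whitened responses that span all sources \citep{Pehlevan2017}, or, for a related autoencoder, a mixing matrix of full column rank \citep{Dorrell2026}. \citet{Pehlevan2014} observed that symmetric non-negative factorization discovers sparse features, but their explanation rests on a property that they checked numerically. Guarantees for $r>d$ concern other procedures, which either use sparsity explicitly \citep{Arora2014,Garfinkle2019} or know the mixing matrix \citep{Donoho2006,Garg2026,Ivanitskiy2026}.

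This gap matters for similarity-based analysis as a whole. \citet{Liu2026} showed that two systems that mix the same features independently have a representational alignment of only about $d/r$. Most of the variance in each similarity matrix thus describes the mixing. A least-squares factorization might be expected to follow this variance, and to return dimensions that say little about what is encoded.

Here we show that the non-negativity constraint prevents this over a wide range, and we locate the end of that range. We first prove that the SRF objective recovers up to about $d^2$ features from $d$ units. We then prove that it recovers none beyond this capacity. Finally, we show that subtracting a baseline from the similarities extends recovery to within a logarithmic factor of the limit for any method. These results concern the optimum of the objective, and they leave open how quickly it can be computed.

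\section{Results}

We consider $n$ stimuli described by a sparse random matrix $W\in\R_{\ge0}^{n\times r}$ with about $s\ge\log n$ active features per row. A random matrix $A\in\R^{d\times r}$ maps the features to $d\le r$ units (see Methods). The analyst sees only the Gram matrix
\begin{equation}
S=WA^\top AW^\top
\end{equation}
and fits $K$ non-negative dimensions by minimizing $\|S-VV^\top\|_F^2$. We say that $V$ recovers the features if its relative distance from $W$ tends to zero, allowing columns to be reordered and split into proportional copies.

\subsection{Non-negativity alone resolves superposition}

Our first result is that, with probability tending to one, every minimizer recovers the features if $n\ge rd$ and
\begin{equation}
d\gg(s+\sqrt r)\log n
\label{eq:capacity}
\end{equation}
(Theorem~\ref{thm:recovery}). This covers every $r\ll d^2/\log^2n$ and every sparsity $s\ll d/\log n$. The interference may far exceed the signal. It carries about $r/d$ times as much variance, and for $s\gg\sqrt d$ it also swamps the contribution of a shared feature to an individual similarity.

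The guarantee holds for any $K$ between $r$ and a fixed multiple of $r$. Surplus dimensions are then copies of true features, up to a vanishing total error. This complements the lower bound of \citet{Mahner2026} on the cost of a misspecified rank with an upper bound. The guarantee also allows measurement noise, and it applies to every $V$ that fits at least as well as $W$.

The mechanism is as follows. The interference that a dimension $v$ can capture is limited by its $\ell_1$ norm. For non-negative dimensions, $\sum_j\|v_j\|_1^2$ is the sum of all entries of $VV^\top$. Fitting interference therefore raises the mean reconstructed similarity, which the loss penalizes. A related self-regularization is known in non-negative regression with a given design matrix \citep{Slawski2013}.

\subsection{The capacity of SRF is quadratic in the number of units}

We next asked whether the term $\sqrt r$ in \eqref{eq:capacity} is necessary. Suppose that $n\ge r^2$, that $s$ and $d$ exceed small powers of $\log n$, and that
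\begin{equation}
(d+s\log n)\log^{3/2}n\ll\sqrt r .
\end{equation}
Then, in every minimizer, the cosine between any fitted dimension and any true feature tends to zero (Theorem~\ref{thm:failure}). The exponent in $r\approx d^2$ is therefore exact. Intuitively, raising the mean similarity by $s/\sqrt r$ costs about as much as omitting all true features, while exploiting interference pays for a rise of about $s/d$. Interference wins once $d$ falls below $\sqrt r$.

\subsection{Subtracting a baseline removes the quadratic barrier}

This explanation suggests making a high mean similarity more costly. We therefore subtract a constant $b$ from every entry of $S$ before fitting. In units where one shared feature contributes a similarity of order one, every choice with
\begin{equation}
\frac{s\log n}{d}\ll b\ll1
\end{equation}
gives recovery (Theorem~\ref{thm:recovery}). Such a choice exists whenever $d\gg s\log n$. This is the scaling of compressed sensing \citep{Donoho2006}, although here the mixing matrix is unknown. For $s\approx\log n$, it permits $\exp(o(\sqrt d))$ features. Conversely, for continuously distributed amplitudes, no method recovers the features when $d\le s/3$ (Theorem~\ref{thm:lower}). Together, the three theorems give the phase diagram in Table~\ref{tab:phases}.

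\begin{table}[h]
\centering
\caption{\textbf{Recovery of features in superposition.} Here $s=r^{\sigma}$ and $d=r^{\gamma}$ with $0<\sigma,\gamma<1$, $n=r^2$, $K=r$, and the amplitudes have a bounded density.}
\label{tab:phases}
\begin{tabular}{lll}
\toprule
Regime & SRF & SRF with a baseline\\
\midrule
$\gamma>\max(\sigma,1/2)$ & recovers the features & recovers the features\\
$\sigma<\gamma<1/2$ & recovers no feature & recovers the features\\
$\gamma<\sigma$ & \multicolumn{2}{l}{recovery is impossible for any method}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Dimensions agree across systems whose similarities do not}

Finally, consider two systems that mix the same features independently, with $d\ll r$. Their centered kernel alignment (CKA) tends to zero, in line with \citet{Liu2026}. In either recovery regime, their separately fitted dimensions nevertheless agree up to ordering and a vanishing error (Corollary~\ref{cor:systems}). Each of these correct solutions explains a vanishing fraction of the variance in its own centered similarity matrix.

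\section{Discussion}

We have shown that a non-negative factorization can recover many more dimensions than the rank of the matrix to which it is applied. In the model studied here, this justifies using similarity factorization for the task that motivates sparse autoencoders. It also gives a setting in which comparing dimensions reveals a correspondence that alignment scores miss.

Two consequences bear on practice. First, explained variance can be a poor guide to whether dimensions are correct, because the correct solution leaves the interference unexplained. Second, the zero point of the similarity scale affects what is recovered. A shift much smaller than the contribution of one shared feature can change the outcome from recovering no feature to recovering almost all of them. A similar offset was used by \citet{Sengupta2018} to obtain localized receptive fields on manifolds. Our contribution is to establish its effect on capacity under superposition.

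The analysis has several limits. It is asymptotic, and the upper and lower bounds differ by logarithmic factors. It assumes independent features of equal frequency. It does not show that a particular solver reaches a sufficiently low loss. It also concerns a fully observed Gram matrix whose negative entries are retained, whereas \citet{Mahner2026} use a radial basis function kernel for signed responses and bound the reconstructed entries. Extending the phase diagram to such kernels, to missing entries, and to correlated features remains open.

\section{Methods}

\subsection{Features in superposition}

Let $\theta=s/r$. The entries of $W\in\R^{n\times r}$ are independent. Each is zero with probability $1-\theta$ and is otherwise a copy of a fixed random variable $\xi$ with $0<\xi\le\bar\xi$ and $\E\xi^2=1$. Independently of $W$, the entries of $\sqrt d\,A$ are independent copies of a fixed sub-Gaussian variable with mean zero and variance one. Stimulus $i$ has feature vector $w_i$, the $i$th row of $W$, and response $x_i=Aw_i$, so that $S_{il}=\langle x_i,x_l\rangle$.

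We consider sequences of problems with $n\to\infty$ and write $L=\log n$. For a fixed $\kappa\ge1$, we assume throughout that
\begin{equation}
L\le s\le r,\qquad d\le r,\qquad n\ge rd,\qquad K\le\kappa r .
\end{equation}

\subsection{Objective and recovery error}

For a baseline $b\ge0$ and a symmetric noise matrix $\Xi$, the loss is
\begin{equation}
\mathcal L_b(V)=\|S+\Xi-b\one\one^\top-VV^\top\|_F^2,\qquad V\in\R_{\ge0}^{n\times K}.
\end{equation}
It is coercive, so minimizers exist. For $K\ge r$, let $\mathcal Q=\{Q\in\R_{\ge0}^{r\times K}:QQ^\top=I\}$ and define
\begin{equation}
\err(V)=\min_{Q\in\mathcal Q}\frac{\|V-WQ\|_F^2}{\|W\|_F^2}.
\end{equation}
Each column of a matrix $Q\in\mathcal Q$ has at most one nonzero entry. The columns of $WQ$ are thus multiples of single features, and $WQ(WQ)^\top=WW^\top$. For $K=r$, the set $\mathcal Q$ consists of the permutation matrices.

\subsection{Notation and probabilistic tools}

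Constants $c,C>0$ depend only on $\kappa$ and the two fixed distributions, and may change between lines. An event holds with high probability if its probability tends to one. We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, $\off(M)$ for $M$ with its diagonal set to zero, and $y^\pm=\max(\pm y,0)$. The columns of $V$ are $v_j$, and $F=VV^\top$. We use two published inequalities.

\paragraph{Matrix Chernoff bound \citep{Tropp2012}.} Let $M_i$ be independent positive semi-definite $p\times p$ matrices with $\|M_i\|_\op\le B$. If $t\ge6\|\sum_i\E M_i\|_\op$, then $\mathbb P(\|\sum_iM_i\|_\op\ge t)\le p\,2^{-t/B}$.

\paragraph{Matrix deviation inequality \citep{Liaw2017}.} Let $\mathcal T\subset\R^r$ be a fixed bounded set and let $g$ be a standard Gaussian vector. With probability at least $1-2e^{-t^2}$,
\[
\sup_{y\in\mathcal T}\bigl|\|Ay\|-\|y\|\bigr|\le\frac{C}{\sqrt d}\Bigl(\E\sup_{y\in\mathcal T}\langle g,y\rangle+t\sup_{y\in\mathcal T}\|y\|\Bigr).
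\]
In particular, if $\mathcal T$ is the convex hull of at most $2n^2$ vectors of norm at most $C\sqrt s$, the left side is at most $C\sqrt{sL/d}$ with high probability.

\clearpage
\appendix

\section{Properties of the random model}

Let $m=\theta\,\E\xi\le\theta$ be the mean entry of $W$. Let $Z=W-m\one\one^\top$, with rows $z_i$. We use the shorthand
\[
E=A^\top A-I,\qquad\Lambda=n\theta\sqrt r,\qquad\eta=C_0\sqrt{sL/d},
\]
where $C_0\ge2$ is a sufficiently large constant. The quantity $\Lambda$ is the scale of the signal $\|ZZ^\top\|_F$. Note that $\theta\le s/d\le\eta^2$.

\begin{lemma}[Typical event]
\label{lem:typical}
If $d\ge L$, the following hold with high probability.
\begin{enumerate}
\item[(P1)] $\|w_i\|_1\le Cs$ and $\|z_i\|^2\le Cs$ for all $i$, and $\|W\|_F^2=(1+o(1))ns$.
\item[(P2)] $\|Z\|_\op^2\le Cn\theta$, $\|Z^\top\one\|^2\le nsL$, and $\|Z^\top Z/(n\theta)-I\|_F\le\eta\sqrt r$.
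\item[(P3)] $\|\sum_iv_i\off(z_iz_i^\top)\|_F\le\eta\sqrt{n\theta}\,\|v\|$ for all $v\in\R^n$.
\item[(P4)] $\bigl|\|Ay\|-\|y\|\bigr|\le\eta\|v\|_1$ for all $v\ge0$ and both $y=Z^\top v$ and $y=W^\top v$.
\item[(P5)] $\|S-WW^\top-ZEZ^\top\|_F\le\eta\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(P1) A row has at least $6s$ nonzero entries with probability at most $2^{-6s}\le n^{-4}$. This gives the row bounds, since $\|z_i\|^2\le2\|w_i\|^2+2r\theta^2$. The last claim follows from Chebyshev's inequality.

(P2) Apply the matrix Chernoff bound to the matrices $z_iz_i^\top$, replacing each by zero if $\|z_i\|^2>Cs$. This truncation can only decrease the expectation, and it has no effect when (P1) holds. We obtain $\|Z\|_\op^2\le C(n\theta+sL)\le Cn\theta$, because $rL\le rd\le n$. The entries of $Z$ are independent and centered, with variance $\theta-m^2$ and fourth moment at most $C\theta$. Hence
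\[
\E\|Z^\top\one\|^2\le ns,\qquad
\E\Bigl\|\frac{Z^\top Z}{n\theta}-\Bigl(1-\frac{m^2}{\theta}\Bigr)I\Bigr\|_F^2\le\frac{Cr\theta+r^2\theta^2}{n\theta^2}\le\frac{Cr}{d}.
\]
Markov's inequality and $m^2/\theta\le\theta\le\sqrt{s/d}$ give the other two claims.

(P3) Regard $q_i=\off(z_iz_i^\top)$ as a vector in $\R^{r^2}$. For any matrix $M$,
\[
\E\langle q_i,M\rangle^2\le\theta^2\sum_{k<k'}(M_{kk'}+M_{k'k})^2\le2\theta^2\|M\|_F^2 .
\]
After the same truncation, $\|q_i\|^2\le Cs^2$. The matrix Chernoff bound gives
\[
\Bigl\|\sum_iq_iq_i^\top\Bigr\|_\op\le C(n\theta^2+s^2L)=Cn\theta\Bigl(\theta+\frac{rsL}{n}\Bigr)\le n\theta\eta^2 .
\]
The left side is the squared norm of the map $v\mapsto\sum_iv_iq_i$.

(P4) Condition on $W$ and apply the matrix deviation inequality to the convex hull of the $z_i$ and $w_i$. This hull contains $y/\|v\|_1$ for $v\ne0$.

(P5) The matrix in question is $m\,ZE\one\one^\top$ plus its transpose plus $m^2(\one^\top E\one)\one\one^\top$. Each coordinate of $E\one$ has second moment at most $Cr/d$. The scalar $\one^\top E\one=\|A\one\|^2-r$ is a sum of $d$ independent centered terms, each of variance at most $Cr^2/d^2$. By Markov's inequality, $\|E\one\|$ and $|\one^\top E\one|$ are therefore at most $r\sqrt{L/d}$ with high probability. By (P2), the Frobenius norm in (P5) is at most $Cn\theta^{3/2}r\sqrt{L/d}=C\Lambda\sqrt{sL/d}$.
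\end{proof}

\section{Recovery of the features}

\begin{theorem}[Recovery]
\label{thm:recovery}
Let $r\le K\le\kappa r$ and $\|\Xi\|_\op=o(n\theta)$. Suppose that either
\begin{enumerate}
\item[(i)] $b=0$ and $(s+\sqrt r)L/d\to0$; or
\item[(ii)] $b>0$, $b\to0$, and $sL/(bd)\to0$.
\end{enumerate}
Then there is a sequence $\varepsilon_n\to0$ such that, with high probability, every $V\in\R_{\ge0}^{n\times K}$ with $\mathcal L_b(V)\le\mathcal L_b(W)$ satisfies
\[
\err(V)\le\varepsilon_n\qquad\text{and}\qquad\|VV^\top-WW^\top\|_F\le\varepsilon_n\Lambda .
\]
In particular, this holds for every global minimizer.
\end{theorem}

In both cases $\eta\to0$. We work on the event of Lemma~\ref{lem:typical}, so the argument is deterministic and all $o(\cdot)$ terms are uniform in $V$. Define
\[
\Delta=F-WW^\top,\qquad\delta=\frac{\|\Delta\|_F}{\Lambda},\qquad
\mu=\frac{\one^\top F\one}{\Lambda^2}=\frac{\sum_j\|v_j\|_1^2}{\Lambda^2},\qquad t=\frac{\|Z^\top V\|_F^2}{\Lambda^2}.
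\]
We first show that $F$ is close to $WW^\top$. Two further lemmas then let us transfer this conclusion to the individual columns.

\subsection{The fit ignores the interference}

Let $D=Z^\top W/(n\theta)$. It differs from $Z^\top Z/(n\theta)$ by a rank-one matrix of norm at most $\sqrt r\,\|Z^\top\one\|/n\le\sqrt{rsL/n}\le\eta$. By (P2),
\begin{equation}
\|D\|_\op\le C,\qquad\|D-I\|_F=o(\sqrt r).
\label{eq:D}
\end{equation}

\begin{lemma}[Denoising]
\label{lem:denoise}
We have $\delta=o(1)$, $\eta^2\mu=o(1)$, $\mu\le C+\delta\sqrt r/s$, and $\tr F=(1+o(1))ns$.
\end{lemma}

\begin{proof}
For the choice $V=W$, both $t$ and $\mu$ are at most $C$. This follows from \eqref{eq:D} and from $\|W^\top\one\|^2\le2nsL+2\Lambda^2\le C\Lambda^2$. For general $V$, we use $t\Lambda^2=\langle ZZ^\top,F\rangle$, $\|ZZ^\top\|_F\le C\Lambda$, and $\one^\top\Delta\one\le n\|\Delta\|_F$ to obtain
\begin{equation}
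t\le C(1+\delta),\qquad\mu\le C+\delta\sqrt r/s .
\label{eq:tmu}
\end{equation}
By (P4) and the Cauchy--Schwarz inequality,
\begin{equation}
|\langle ZEZ^\top,F\rangle|\le\sum_j\bigl|\|AZ^\top v_j\|^2-\|Z^\top v_j\|^2\bigr|\le\bigl(2\eta\sqrt{\mu t}+\eta^2\mu\bigr)\Lambda^2 .
\label{eq:interference}
\end{equation}
Taking $V=W$ gives $|\langle ZEZ^\top,WW^\top\rangle|=o(\Lambda^2)$.

Write $S+\Xi=WW^\top+ZEZ^\top+N$. Since $\Delta$ has rank at most $K+r$, (P5) implies
\[
|\langle N,\Delta\rangle|\le\bigl(\eta\Lambda+\sqrt{K+r}\,\|\Xi\|_\op\bigr)\|\Delta\|_F=o(1)\,\delta\Lambda^2 .
\]
Expanding $\mathcal L_b(V)\le\mathcal L_b(W)$ gives $\|\Delta\|_F^2+2b\one^\top\Delta\one\le2\langle ZEZ^\top+N,\Delta\rangle$. Combining these bounds and using $b=o(1)$,
\begin{equation}
\delta^2+2b\mu\le C\eta\sqrt{\mu(1+\delta)}+2\eta^2\mu+o(1)(1+\delta).
\label{eq:basic}
\end{equation}

In case (i), $\eta^2\sqrt r/s\to0$, so \eqref{eq:tmu} gives $\eta^2\mu\le o(1)(1+\delta)$. Then \eqref{eq:basic} gives $\delta^2\le o(1)(1+\delta)$. In case (ii), $2\eta^2\le b/2$ for large $n$, and
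\[
C\eta\sqrt{\mu(1+\delta)}\le\frac{b\mu}{2}+\frac{C\eta^2}{b}(1+\delta).
\]
Thus $\delta^2+b\mu\le o(1)(1+\delta)$. In both cases $\delta=o(1)$ and $\eta^2\mu=o(1)$. Finally, $|\tr\Delta|\le\sqrt{K+r}\,\delta\Lambda=o(ns)$, and (P1) gives the claim about $\tr F$.
\end{proof}

\subsection{Coordinates of the fitted dimensions}

Define
\[
Y=\frac{Z^\top V}{n\theta}\in\R^{r\times K},\qquad\Gamma=YY^\top,\qquad a_j=\frac{\|v_j\|_1}{n\theta},
\]
and let $y_j$ be the columns of $Y$. The entry $Y_{kj}$ measures the weight of feature $k$ in dimension $j$. Since $\Gamma=DD^\top+Z^\top\Delta Z/(n\theta)^2$, it follows from (P2), \eqref{eq:D}, and Lemma~\ref{lem:denoise} that
\begin{equation}
\|\Gamma-I\|_F=o(\sqrt r),\qquad\|Y\|_F^2=(1+o(1))r,\qquad\sum_ja_j^2=\mu r .
\label{eq:Gamma}
\end{equation}
The rows of $Y$ are thus nearly orthonormal, and it remains to exclude rotations. The next lemma is in the spirit of the level-one inequalities of Boolean analysis \citep{ODonnell2014}.

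\begin{lemma}[Small and negative coordinates]
\label{lem:small}
There are numbers $e_j\ge0$ with $\sum_je_j=o(r)$ such that, for all $j$ and all $h\ge0$,
\[
\sum_{k:\,Y_{kj}\le h}Y_{kj}^2\le\bar\xi a_jh+e_j .
\]
\end{lemma}

\begin{proof}
Let $\mathcal I=\{k:Y_{kj}\le h\}$, and assume that the sum is nonzero. Let $p$ be the unit vector supported on $\mathcal I$ that is parallel to the restriction of $y_j$. By the Cauchy--Schwarz inequality and (P3),
\begin{align*}
(n\theta)^2\sum_{k\in\mathcal I}Y_{kj}^2=\Bigl(\sum_iV_{ij}\langle z_i,p\rangle\Bigr)^2
&\le\|v_j\|_1\sum_iV_{ij}\langle z_i,p\rangle^2\\
&\le\|v_j\|_1\Bigl(\max_{k\in\mathcal I}\sum_iV_{ij}Z_{ik}^2+\eta\sqrt{n\theta}\,\|v_j\|\Bigr).
\end{align*}
We have $Z_{ik}^2\le\bar\xi W_{ik}+m^2\le\bar\xi Z_{ik}+C\theta$, so the maximum is at most $\bar\xi n\theta h+C\theta\|v_j\|_1$. The inequality therefore holds with
\[
e_j=C\theta a_j^2+\eta a_j\|v_j\|/\sqrt{n\theta}.
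\]
By Lemma~\ref{lem:denoise} and $\theta\le\eta^2$, we have $\sum_je_j\le C\theta\mu r+\eta\sqrt{\mu r}\sqrt{\tr F/(n\theta)}=o(r)$.
\end{proof}

\begin{lemma}[Limited cancellation]
\label{lem:cancel}
Fix $\varepsilon\in(0,1)$, and let $\Phi_{kk'}=\sum_jY_{kj}^+Y_{k'j}^-$. There is a set $\mathcal G$ of at least $(1-\varepsilon)r$ features and a number $f\ge0$ with $f\mu=o(1)$ such that $\Phi_{kk'}\le f$ for all $k,k'\in\mathcal G$.
\end{lemma}

\begin{proof}
First suppose that $s\le\delta\sqrt r$. From $Y_{kj}=(W^\top v_j)_k/(n\theta)-ma_j$ and (P1), we obtain
\[
Y_{kj}^-\le\theta a_j,\qquad\sum_kY_{kj}^+\le Csa_j .
\]
Thus $\Phi_{kk'}\le\theta g_k$, where $g_k=\sum_jY_{kj}^+a_j$ satisfies $\sum_kg_k\le Cs\mu r$. Take $\mathcal G=\{k:g_k\le Cs\mu/\varepsilon\}$ and $f=C\theta s\mu/\varepsilon$. By Lemma~\ref{lem:denoise},
\[
f\mu=\frac C\varepsilon\Bigl(\frac{\mu s}{\sqrt r}\Bigr)^2\le\frac{C\delta^2}{\varepsilon}=o(1).
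\]

Now suppose that $s>\delta\sqrt r$, so that $\mu\le C$. Lemma~\ref{lem:small} with $h=0$ gives $\|Y^-\|_F^2\le\nu^2r$ for some $\nu=o(1)$, and $\|Y\|_F^2\le2r$ by \eqref{eq:Gamma}. Let $\mathcal G$ contain those $k$ for which row $k$ of $Y$ has squared norm at most $4/\varepsilon$ and row $k$ of $Y^-$ has squared norm at most $2\nu^2/\varepsilon$. Each condition excludes at most $\varepsilon r/2$ rows. By the Cauchy--Schwarz inequality, we can take $f=3\nu/\varepsilon$.
\end{proof}

\subsection{Each dimension carries one feature}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Lemma~\ref{lem:denoise} gives the bound on $VV^\top-WW^\top$. To bound $\err(V)$, fix $\varepsilon\in(0,1)$ and take $\mathcal G$ and $f$ from Lemma~\ref{lem:cancel}. For $y_j\ne0$, set $h_j=\varepsilon\|y_j\|^2/a_j$. Form $U\ge0$ by keeping the entries $Y_{kj}>h_j$ with $k\in\mathcal G$ and setting all others to zero. Its columns satisfy $\|u_j\|_1\le a_j/\varepsilon$, since $h_j\|u_j\|_1\le\|y_j\|^2$. By Lemma~\ref{lem:small} and \eqref{eq:Gamma},
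\begin{equation}
\|Y-U\|_F^2\le\sum_j\bigl(\bar\xi\varepsilon\|y_j\|^2+e_j\bigr)+\sum_{k\notin\mathcal G}\Gamma_{kk}\le C\varepsilon r+o(r).
\label{eq:YU}
\end{equation}

Let $T=\off(UU^\top)$, which is non-negative and vanishes outside $\mathcal G\times\mathcal G$. For distinct $k,k'\in\mathcal G$,
\[
T_{kk'}\le\sum_jY_{kj}^+Y_{k'j}^+\le\Gamma_{kk'}+\Phi_{kk'}+\Phi_{k'k}\le|\Gamma_{kk'}|+2f .
\]
Multiplying by $T_{kk'}$ and summing gives
\[
\|T\|_F^2\le\|T\|_F\|\Gamma-I\|_F+2f\sum_j\|u_j\|_1^2\le\|T\|_F\,o(\sqrt r)+\frac{2f\mu r}{\varepsilon^2}.
\]
Hence $\|T\|_F=o(\sqrt r)$. On the other hand, $U\ge0$ implies
\[
\|T\|_F^2\ge\sum_j\sum_{k\ne k'}U_{kj}^2U_{k'j}^2=\sum_j\bigl(\|u_j\|^4-\|u_j\|_4^4\bigr)\ge\sum_j\bigl(\|u_j\|^2-\|u_j\|_\infty^2\bigr)^2 .
\]
Let $U'$ keep one largest entry in each column of $U$. Then
\begin{equation}
\|U-U'\|_F^2=\sum_j\bigl(\|u_j\|^2-\|u_j\|_\infty^2\bigr)\le\sqrt K\,\|T\|_F=o(r).
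\label{eq:UU}
\end{equation}

We now round $U'$ to an element of $\mathcal Q$. By \eqref{eq:Gamma}--\eqref{eq:UU}, the squared deviations of its row norms from one sum to at most $C\varepsilon r+o(r)$. This bounds both the cost of normalizing its nonzero rows and the number of its zero rows. While a zero row remains, $K\ge r$ ensures that some column is either zero or shares its nonzero row with another column. Reassign that column to the zero row with weight one, and renormalize the row it left. Each such step changes at most two rows, whose norms are at most one. We obtain $Q\in\mathcal Q$ with $\|Y-Q\|_F^2\le C\varepsilon r+o(r)$.

Finally, $W^\top V\ge n\theta Y$ entrywise, $Q\ge0$, and $\langle Y,Q\rangle\ge r-\sqrt r\,\|Y-Q\|_F$. Therefore
\[
\|V-WQ\|_F^2=\tr F+\|W\|_F^2-2\langle W^\top V,Q\rangle\le\bigl(C\sqrt\varepsilon+o(1)\bigr)ns .
\]
Since $C$ does not depend on $\varepsilon$, and $\varepsilon$ was arbitrary, $\err(V)=o(1)$.
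\end{proof}

\paragraph{Remark on the noise.} A symmetric matrix with independent centered Gaussian entries of variance $o(n\theta^2)$ satisfies the hypothesis on $\Xi$ with high probability. The theorem does not require $\Xi$ to be independent of $W$ or $A$.

\section{Failure beyond the quadratic capacity}

\begin{theorem}[No feature is recovered]
\label{thm:failure}
Let $b=0$, $\Xi=0$, $1\le K\le\kappa r$, and $n\ge r^2$. Suppose that $s/L^2\to\infty$, $d/L^3\to\infty$, and
\[
\omega:=\frac{(d+sL)L^{3/2}}{\sqrt r}\to0 .
\]
Then, with high probability, every global minimizer $V$ has only nonzero columns and satisfies
\[
\langle v_j,w\rangle^2\le C\omega\,\|v_j\|^2\|w\|^2\qquad\text{for every $j$ and every column $w$ of $W$.}
\]
\end{theorem}

The proof uses two deterministic consequences of optimality. Fix a minimizer $V$, and let $R=S-F$ and $\lambda=\min_j\|v_j\|^2$.

\begin{lemma}[Optimality conditions]
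\label{lem:kkt}
We have (a) $(Rv_j)_i=0$ whenever $V_{ij}>0$; (b) $F_{ii}^2\le\sum_lS_{il}^2$ for all $i$; and (c) $u^\top Ru\le\lambda\|u\|^2$ for all $u\ge0$.
\end{lemma}

\begin{proof}
The gradient of the loss is $-4RV$, which gives (a). It follows that $(RF)_{ii}=0$, that is, $\sum_lF_{il}^2=\sum_lS_{il}F_{il}$. The Cauchy--Schwarz inequality gives (b). For (c), let $R_j=R+v_jv_j^\top$. By (a), the loss at $V$ equals $\|R_j\|_F^2-\|v_j\|^4$. If $u\ge0$ is a unit vector with $u^\top R_ju>0$, replacing $v_j$ by the best multiple of $u$ gives the loss $\|R_j\|_F^2-(u^\top R_ju)^2$. Hence $u^\top Ru\le u^\top R_ju\le\|v_j\|^2$ for every $j$.
\end{proof}

The next lemma cuts a dimension with a random hyperplane, as in \citet{Goemans1995}, and then applies the trace argument of \citet{Welch1974}. Let $\rho_{il}$ be the cosine between $x_i$ and $x_l$, and let $\Theta_{il}=\arcsin\rho_{il}$.

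\begin{lemma}[Splitting inequality]
\label{lem:split}
If $\|x_i\|^2\ge cs$ for all $i$, then every $v\in\R^n_{\ge0}$ satisfies
\[
\frac{cs}{d}\|v\|_1^2\le v^\top(F\odot\Theta)v-\frac\pi2v^\top Rv+\pi\lambda\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Let $g\in\R^d$ be standard Gaussian. Form $u$ by keeping the coordinates $i$ of $v$ with $\langle g,x_i\rangle>0$. Coordinates $i$ and $l$ are both kept with probability $\frac14+\frac{1}{2\pi}\Theta_{il}$. Taking expectations in Lemma~\ref{lem:kkt}(c) gives
\[
\tfrac14v^\top Rv+\tfrac1{2\pi}v^\top(R\odot\Theta)v\le\tfrac\lambda2\|v\|^2 .
\]
It remains to bound $v^\top(S\odot\Theta)v$ from below. Let $M=\sum_iv_i\,x_ix_i^\top/\|x_i\|$, a $d\times d$ matrix. Since $\rho\arcsin\rho\ge\rho^2$,
\[
v^\top(S\odot\Theta)v\ge\sum_{i,l}v_iv_l\|x_i\|\|x_l\|\rho_{il}^2=\|M\|_F^2\ge\frac{(\tr M)^2}{d}\ge\frac{cs}{d}\|v\|_1^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
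\emph{Typical responses.} We assume the event of Lemma~\ref{lem:typical} and three further events, each of which holds with high probability by Chernoff bounds. Every feature is active in at most $6n\theta$ stimuli. Every row satisfies $s/2\le\|w_i\|^2\le Cs$. Any two stimuli share at most $6L$ features, since their expected overlap is $s^2/r\le1$. The matrix deviation inequality for the vectors $w_i\pm w_l$, followed by polarization, also gives $|S_{il}-\langle w_i,w_l\rangle|\le Cs\sqrt{L/d}$ for all $i,l$ with high probability. Consequently,
\[
cs\le\|x_i\|^2\le Cs,\qquad\tau:=\max_{i\ne l}|\rho_{il}|\le C\Bigl(\frac Ls+\sqrt{\frac Ld}\Bigr)=o(1/L).
\]
Lemma~\ref{lem:kkt}(b) and $n\ge r^2$ give $F_{ii}\le Cs\sqrt n\le Cn\theta$. Moreover, $sd\le r$ for large $n$, so $\theta^2r\le s/d$. By (P4) and (P2), every $v\ge0$ then satisfies
\begin{equation}
v^\top Sv\le2\|W^\top v\|^2+2\eta^2\|v\|_1^2\le Cn\theta\|v\|^2+\frac{CsL}{d}\|v\|_1^2 .
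\label{eq:upper}
\end{equation}

\emph{Every column is long.} Put $\lambda'=\lambda+n\theta$. By Lemma~\ref{lem:kkt}(a), $v_j^\top Fv_j=v_j^\top Sv_j$. Since $F\ge0$ entrywise and $|\Theta_{il}|\le\frac\pi2|\rho_{il}|$, Lemma~\ref{lem:split} gives
\[
\frac sd\|v_j\|_1^2\le C\tau\,v_j^\top Sv_j+C\lambda'\|v_j\|^2 .
\]
Substitute \eqref{eq:upper} and absorb the term containing $\tau L=o(1)$ into the left side. Applying \eqref{eq:upper} once more, we obtain
\begin{equation}
\frac sd\|v_j\|_1^2\le C\lambda'\|v_j\|^2,\qquad v_j^\top Sv_j\le CL\lambda'\|v_j\|^2 .
\label{eq:column}
\end{equation}
Summing the second inequality over $j$ gives $\|F\|_F^2\le CL\lambda'\tr F$. Because $(\tr F)^2\le K\|F\|_F^2$, it follows that $\tr F\le CrL\lambda'$. Summing the first inequality now gives
\[
\frac sd\,\one^\top F\one\le CrL\lambda'^2 .
\]
Lemma~\ref{lem:split} with $v=\one$, together with $\one^\top S\one\ge0$, yields $csn^2/d\le\pi\one^\top F\one+\pi\lambda n$. Multiplying by $s/d$, we find
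\[
\Bigl(\frac{ns}{d}\Bigr)^2\le CrL\lambda'^2+C\lambda'\,\frac{ns}{d}.
\]
Thus $ns/d\le C\sqrt{rL}\,\lambda'$, or equivalently
\begin{equation}
\frac{n\theta}{\lambda'}\le Cd\sqrt{\frac Lr}=o(1).
\label{eq:long}
\end{equation}
In particular, $\|v_j\|^2\ge\lambda\ge\lambda'/2>0$ for all $j$.

\emph{Long columns avoid the features.} Fix a column $w$ of $W$, and let $u$ be the restriction of $v_j$ to the support of $w$. We may assume $u\ne0$. Since $\|u\|_1^2\le6n\theta\|u\|^2$, \eqref{eq:upper} gives $u^\top Su\le Cn\theta(1+sL/d)\|u\|^2$. We have $F\ge v_jv_j^\top$ entrywise, $u^\top Rv_j=0$ by Lemma~\ref{lem:kkt}(a), and $S$ is positive semi-definite. Hence
\[
\|u\|^2\|v_j\|^2\le u^\top Fv_j=u^\top Sv_j\le\sqrt{u^\top Su}\,\sqrt{v_j^\top Sv_j}.
\]
With \eqref{eq:column}, this gives $\|u\|^2\|v_j\|^2\le Cn\theta(1+sL/d)L\lambda'$. Dividing by $\|v_j\|^4\ge\lambda'^2/4$ and using \eqref{eq:long},
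\[
\frac{\|u\|^2}{\|v_j\|^2}\le CL\Bigl(1+\frac{sL}{d}\Bigr)\frac{n\theta}{\lambda'}\le C\omega .
\]
The theorem follows from $\langle v_j,w\rangle=\langle u,w\rangle\le\|u\|\|w\|$.
\end{proof}

\section{A limit for every method}

The following volume argument is an approximate form of the usual parameter count.

\begin{theorem}[Too few units]
\label{thm:lower}
Suppose that $\xi$ has a bounded density, $d\le s/3$, and $r\le K\le\kappa r$. There is a constant $\varepsilon>0$ such that $\mathbb P(\err(V)\le\varepsilon)\to0$ for every estimator $V$ computed from the responses $x_1,\dots,x_n$, the matrix $A$, and the support of $W$.
\end{theorem}

\begin{proof}
Condition on $A$ and on the support of $W$, whose size $N$ satisfies $N\ge2ns/3\ge2nd$ with high probability. The nonzero entries form a vector $\alpha\in[0,\bar\xi]^N$ with density at most $C^N$. The responses are $nd$ linear functions of $\alpha$. Hence $V$ is a function of $\Pi\alpha$, for some orthogonal projection $\Pi$ of rank $\lfloor N/2\rfloor$.

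Suppose that $\err(V)\le\varepsilon\le1$. Then $\|V\|_F\le2\bar\xi\sqrt N$, and $\|W-VQ^\top\|_F\le\bar\xi\sqrt{\varepsilon N}$ for some $Q\in\mathcal Q$. Round the entries of $Q$ down to multiples of $\sqrt{\varepsilon/K}$. The resulting matrix $Q'$ satisfies $\|Q-Q'\|_F\le\sqrt\varepsilon$, so
\begin{equation}
\|W-VQ'^\top\|_F\le3\bar\xi\sqrt{\varepsilon N}.
\label{eq:ball}
\end{equation}
For large $n$, the number of possible $Q'$ is at most $r^K(1+\sqrt{K/\varepsilon})^K\le e^{CrL}\le C^N$, with $C$ independent of $\varepsilon$.

Fix $Q'$. The vector $\Pi\alpha$ lies in a ball of radius $\bar\xi\sqrt N$. Given $\Pi\alpha$, \eqref{eq:ball} confines $(I-\Pi)\alpha$ to a ball of radius $3\bar\xi\sqrt{\varepsilon N}$ in dimension $\lceil N/2\rceil$. By Fubini's theorem, the admissible $\alpha$ have volume at most $C^N\varepsilon^{N/4}$. The total probability is therefore at most $(C\varepsilon^{1/4})^N$, which tends to zero for small $\varepsilon$.
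\end{proof}

\section{Comparing two systems}

Let $P=I-\one\one^\top/n$. Linear CKA is the cosine between $PSP$ and $PS'P$ in the Frobenius inner product \citep{Kornblith2019}. We define the explained variance as $1-\|P(S-F)P\|_F^2/\|PSP\|_F^2$.

\begin{corollary}[Hidden agreement]
\label{cor:systems}
Assume the hypotheses of Theorem~\ref{thm:recovery} with $K=r$ and $\Xi=0$. Let $S$ and $S'$ arise from the same $W$ through independent mixing matrices, and let $V$ and $V'$ be corresponding minimizers. With high probability, $\|V-V'Q\|_F=o(\|V\|_F)$ for some permutation matrix $Q$, and the explained variance is at most $C\sqrt{d/r}$. The CKA between $S$ and $S'$ is $O(d/r)$ in probability.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:recovery} and the triangle inequality. Since $PW=PZ$, (P2) and (P4) give
\[
\tr(PSP)=\sum_i\|Az_i\|^2-\frac{\|AZ^\top\one\|^2}{n}=(1+o(1))ns .
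\]
This matrix has rank at most $d$, so $\|PSP\|_F\ge cns/\sqrt d=c\Lambda\sqrt{r/d}$, and likewise for $S'$. In contrast, $\|PFP\|_F\le\|ZZ^\top\|_F+\delta\Lambda\le C\Lambda$. The explained variance is at most $2\|PFP\|_F/\|PSP\|_F\le C\sqrt{d/r}$.

Finally, $\langle PSP,PS'P\rangle$ is non-negative. Given $W$ satisfying (P2), its expectation is $\|PZZ^\top P\|_F^2\le C\Lambda^2$. Markov's inequality gives the bound on CKA, which is the rate computed by \citet{Liu2026}.
\end{proof}

\end{document}
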